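# The price of model streaming in modular Answer Set Programming with black-box units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular evaluation splits an answer set program into units, which are arranged in an evaluation graph. Model streaming keeps only one interpretation per unit in memory, and pays for this by solving units repeatedly. We determine for which graphs this overhead can be avoided. The graph is fixed, each unit is a black box that may read the results of all units below it, and we count solver calls and outputs. The benchmark $\mathrm{opt}$ is, up to a constant factor, the least cost achievable on the same instance with unlimited memory. Streaming at cost $O(\mathrm{opt})$ is possible if and only if the dependency order is an interval order. For every other graph, the worst-case cost is at least $\mathrm{opt}^{3/2-o(1)}$. For each series-parallel order we determine the exact exponent, which can be arbitrarily large, and show that storing $O(\sqrt{\mathrm{opt}})$ interpretations removes the overhead. For a subclass that includes all binary trees, we determine the whole trade-off between memory and cost up to logarithmic factors. Other graphs may need almost linear memory. The lower bounds use no complexity assumptions and hold for randomized algorithms.

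## 1 Introduction

Answer set programs with external sources are often evaluated in parts. In the framework of Eiter et al. (2016), a HEX-program is divided into *units*, which form an acyclic *evaluation graph*. A solver evaluates each unit on the results of its predecessors. All intermediate results are collected in an *answer set graph*, from which the answer sets are read off.

As this structure may be exponentially large, Eiter et al. also give a *streaming* algorithm, which keeps one input and one output interpretation per unit. They note that a unit may then be solved several times on the same input, but do not quantify the effect. For example, consider two independent guesses, each followed by a check:

$$\mathit{guess\ a\ flight}\ \to\ \mathit{check\ it},\qquad\qquad \mathit{guess\ a\ hotel}\ \to\ \mathit{check\ it}.$$

To list all acceptable pairs without storing either side, nested loops repeat the hotel search for each acceptable flight. This raises the question whether a better algorithm could avoid the repetition, and how the answer depends on the evaluation graph.

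We study this question for black-box units that may read the results of all units below them. Our contributions are as follows.

- We express the optimal number of steps with unlimited memory, instance by instance and up to a constant factor, as the size $\mathrm{opt}$ of a smallest certificate (Proposition 1).

- We prove a dichotomy for all evaluation graphs (Theorem 1). If the dependency order does not contain the four units above as an induced suborder, then a streaming algorithm takes at most $3n^2\cdot\mathrm{opt}$ steps, where $n$ is the number of units. Otherwise $\mathrm{opt}^{3/2-o(1)}$ steps are necessary in the worst case.

- For every series-parallel order we determine the optimal exponent of streaming (Theorem 2). One algorithm attains it on all these orders. On complete binary trees it grows by $1/2$ per level.

- We determine the effect of additional memory. A buffer of $O(\sqrt{\mathrm{opt}})$ interpretations gives $O(\mathrm{opt})$ steps on every series-parallel order. For binary ones, block nested loops are optimal in the worst case at all smaller buffer sizes, up to logarithmic factors (Theorem 3). In contrast, graphs of width 3 can require memory $\mathrm{opt}^{1-\varepsilon}$ for $O(\mathrm{opt})$ steps (Theorem 4).

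Section 2 introduces the model and a running example, and Section 3 defines certificates. Section 4 presents the dichotomy, Section 5 the exponents, and Section 6 the trade-offs. We discuss related work in Section 7 and conclude in Section 8. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Evaluation Graphs and Instances

Let $\mathcal E$ be an evaluation graph with a set $U$ of $n\ge1$ units. We omit the void final unit. We write $v\prec u$ if $u$ depends on $v$, directly or indirectly, and put $D(u)=\{v\mid v\prec u\}$. We identify $\mathcal E$ with this partial order. An *ideal* is a downward closed set of units. The *width* $w=w(\mathcal E)$ is the largest number of pairwise incomparable units. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mathcal E$, and logarithms are binary.

Interpretations are encoded as bit strings.

**Definition 1 (instance).** An *instance* over $\mathcal E$ gives, for every unit $u$ and every map $y$ from $D(u)$ to strings, a finite duplicate-free list $A_u(y)$ of strings. We abbreviate $A_u(x|_{D(u)})$ by $A_u(x)$.

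- A *partial model* is a map $x$, defined on an ideal, with $x(u)\in A_u(x)$ for all $u\in\operatorname{dom}x$. It is a *model* if $\operatorname{dom}x=U$.
- A unit $u$ is *ready* for $x$ if $u\notin\operatorname{dom}x$ and $D(u)\subseteq\operatorname{dom}x$.
- A *task* is a pair $(u,y)$, where $y$ is a partial model with domain $D(u)$. The *ready tasks* of $x$ are the pairs $(u,x|_{D(u)})$ with $u$ ready for $x$.

We denote the number of models by $N$, and the largest length of a string in a partial model by $\ell$.

A program with evaluation graph $\mathcal E$ induces an instance. Let $I$ be the union of the $y(v)$ over the direct predecessors $v$ of $u$. Then $A_u(y)$ lists the sets $M\setminus I$, where $M$ is an answer set of $u\cup\mathit{facts}(I)$. The map $x\mapsto\bigcup_u x(u)$ is a bijection between models and answer sets of the program (Eiter et al. 2016, Proposition 2 and Theorems 5 and 6). Tasks correspond to the i-interpretations of the complete answer set graph, and their list entries to its o-interpretations.

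As in the answer set graph, inputs with different ancestors are different tasks. Thus an algorithm may not assume that a unit ignores some unit below it.

**Example 1 (travel).** The graph from the introduction has units $f\prec f'$ and $h\prec h'$. This order is called $\mathbf{2{+}2}$. Let $f$ and $h$ have $C$ outputs each. Let each check have one output for $\sqrt C$ of its inputs, and none for the others. Then $N=C$, and the answer set graph has $\Theta(C)$ vertices. Nested loops make $\Theta(C^{3/2})$ solver calls.

### 2.2 Algorithms

An algorithm knows $\mathcal E$ and accesses the instance only through *calls*. A call $(u,y,j)$ returns the $j$-th entry of $A_u(y)$, or $\bot$ if there is none. A *step* is a call or the output of an assignment. An algorithm is *correct* if it halts after outputting exactly the models.

Our algorithms are deterministic, output no model twice, and scan lists from left to right. Hence they need only the function *NextAnswerSet* of Eiter et al. (2016, Appendix C). A *streaming algorithm* is one that uses $O(\ell+\log\mathrm{opt})$ bits, with $\mathrm{opt}$ as in Section 3. Ours keep one string per unit and $O(n)$ counters.

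For lower bounds, a *machine with $S$ bits* has at most $2^S$ states. In each state it halts, makes an output, or makes a call. The next state is an arbitrary function of the current state and the answer. In particular, computation between steps is free, and calls may have arbitrary inputs $y$.

**Definition 2 (lower bound).** $\mathcal E$ *requires* $\Omega(t(C,S))$ steps for a range of $S$ if there is $c>0$ with the following property. For all large $C$ and all $S$ in the range, there is a distribution on instances with $\mathrm{opt}=O(C)$ and $\ell=O(\log C)$, on which every machine with $S$ bits outputs all models within $c\cdot t(C,S)$ steps with probability $o(1)$.

The distribution does not depend on the machine, so such bounds also apply to randomized algorithms. All our hard instances are induced by ordinary programs (Appendix A.4).

## 3 Certificates

Building the whole answer set graph can be wasteful. If a unit without predecessors has no answer set, for instance, one call settles the problem. We therefore use a stricter benchmark.

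**Definition 3 (certificate).** A *certificate* is a set $\Gamma$ of tasks that contains a ready task of every partial model that is not a model. Its *weight* is $\|\Gamma\|=\sum_{(u,y)\in\Gamma}(|A_u(y)|+1)$. We put
$$\mathrm{opt}=N+\min_\Gamma\|\Gamma\|.$$

The set of all tasks is a certificate. Hence $\mathrm{opt}$ is at most the number of vertices of the complete answer set graph, including those at the final unit.

**Proposition 1.** A deterministic algorithm that is correct on all instances over $\mathcal E$ takes at least $\mathrm{opt}$ steps on each of them. With unlimited memory, some such algorithm always takes at most $w\cdot\mathrm{opt}$ steps.

## 4 Streaming without Overhead

An *interval order* is a partial order without an induced $\mathbf{2{+}2}$ (Fishburn 1970). Equivalently, the sets $D(u)$ are linearly ordered by inclusion. Both evaluation graphs of the swimming example of Eiter et al. (2016), a chain and a diamond, are interval orders.

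For an interval order, let $\emptyset=D_0\subsetneq\dots\subsetneq D_{m-1}$ be the distinct sets $D(u)$, and let $D_m=U$. Every $u\in D_{i+1}$ has $D(u)\subsetneq D_{i+1}$, and therefore $D(u)\subseteq D_i$. The following algorithm is started on the empty partial model.

> **Algorithm Forward$(x)$**, where $\operatorname{dom}x=D_i$.
> 1. If $i=m$, output $x$ and return.
> 2. Call the first position of $A_u(x)$ for every ready unit $u$. If some answer is $\bot$, return.
> 3. Using nested loops over the lists $A_u(x)$ with $u\in D_{i+1}\setminus D_i$, run Forward on every extension of $x$ to $D_{i+1}$.

**Theorem 1 (Streaming Dichotomy).** Let $\mathcal E$ be an evaluation graph.

(a) If $\mathcal E$ is an interval order, then Forward is a correct streaming algorithm that takes at most $3n^2\cdot\mathrm{opt}$ steps on every instance.

(b) Otherwise $\mathcal E$ requires $\Omega(C^{3/2}/S)$ steps for $\log C\le S\le\sqrt C$.

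Thus a streaming algorithm with $O(\mathrm{opt})$ steps exists if and only if $\mathcal E$ is an interval order.

**Example 2 (ctd.).** On the travel graph, the exponent $3/2$ cannot be improved. If the hotel check also reads the guessed flight, then the sets $D(u)$ are $\emptyset\subset\{f\}\subset\{f,h\}$, and we have an interval order. Hotels must now be checked anew for each acceptable flight, however much memory is available.

## 5 The Exponent of Streaming

### 5.1 A General Algorithm

On other graphs, the best unit to branch on depends on the instance. We find a good one by trial runs. A *silent* run suppresses its outputs but counts them as steps.

> **Algorithm Race$(x)$.** If $x$ is a model, output it. Otherwise, for $b=1,2,4,\dots$ and for each ready unit $u$, run Branch$(x,u)$ silently for at most $b$ steps. As soon as one trial finishes, repeat it with output and return.
>
> **Branch$(x,u)$.** For each $a\in A_u(x)$, run Race$(x\cup\{u\mapsto a\})$.

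### 5.2 Series-Parallel Orders

The *parallel composition* $F_1\parallel F_2$ of two orders is their disjoint union. The *series composition* $F_1;F_2$ in addition places every unit of $F_1$ below every unit of $F_2$. An order is *series-parallel* if it is given by a term built from single units by these operations. This includes all tree-shaped evaluation graphs in which each unit feeds at most one other unit.

**Definition 4 (streaming exponent).** For a series-parallel term $F$ and real $d\ge0$, define
$$
g_F(d)=\begin{cases}0&\text{if $F$ is a single unit,}\\ g_{F_1}(d)+g_{F_2}(d)&\text{if }F=F_1\parallel F_2,\\ \max\{g_{F_2}(d),\ \sigma(F_1)-d\}&\text{if }F=F_1;F_2,\end{cases}
$$
$$\sigma(F)=1+\min\{d\ge0\mid g_F(d)\le1\}.$$

The minimum exists because $g_F$ is continuous and vanishes for large $d$. Intuitively, $F$ can have up to $C^{g_F(d)}$ models that cost $C^d$ steps each. The worst case arises for the largest $d$ at which $C$ such models are possible.

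**Theorem 2 (Exponent Theorem).** Let $\mathcal E$ be an evaluation graph of width $w$.

(a) Race is a correct streaming algorithm and takes $O(\mathrm{opt}^w)$ steps.

(b) If $\mathcal E$ is series-parallel, then Race takes $O(\mathrm{opt}^{\sigma(\mathcal E)})$ steps.

(c) If $\mathcal E$ contains a series-parallel order $F$ as an induced suborder, then it requires $\Omega(C^{\sigma(F)}/S^{w})$ steps for $\log C\le S\le C^{1/(2w)}$.

So $\sigma(\mathcal E)$ is the optimal exponent for a series-parallel graph, and $\mathrm{opt}^{o(1)}$ bits of memory do not lower it. In particular, it does not depend on the term chosen for $\mathcal E$.

**Example 3 (ctd.).** Let $T_0$ be a chain of two units, so that $g_{T_0}(d)=\max\{0,1-d\}$. Then $k$ parallel copies of $T_0$ have exponent $2-1/k$. Next let $T_{i+1}=(T_i\parallel T_i);u$, where $u$ is a new unit. Thus $T_1$ adds a joint check to the travel graph. We obtain $\sigma(T_i)=1+i/2$ and $\sigma(T_0\parallel T_1)=7/4$.

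As $T_i$ has width $2^i$, the following bound shows that these trees are extremal.

**Proposition 2.** Every series-parallel order $F$ satisfies $\sigma(F)\le1+\frac12\log w(F)$.

## 6 Trading Memory for Solver Calls

### 6.1 Block Evaluation

The next algorithm follows a series-parallel term. It has a block size $s\ge1$ and stores $O(s)$ strings and $O(1)$ counters.

> **Algorithm Blocks.**
> - For a single unit, scan its list.
> - For $F_1;F_2$, run $F_1$, and run $F_2$ on each of its models.
> - For $F_1\parallel F_2$, run both parts silently for at most $b=1,2,4,\dots$ steps. If one finishes without a model, return. Otherwise continue until both finish, and record their numbers $N_i$ of models and $t_i$ of steps. Rename the parts so that $N_1t_2\le N_2t_1$. Run $F_1$ and collect its models in blocks of $s$, the last of which may be smaller. For each block, run $F_2$ once and combine each of its models with all members of the block.

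**Definition 5 (binary order).** A series-parallel term is *binary* if each part of each parallel composition is a single unit or has the form $B;u$ with a single unit $u$. For binary terms we define a number $\rho$. A single unit has $\rho=0$. A composition of two parts with values $\rho_1,\rho_2$ has
$$\rho=\max\Big\{\rho_1,\ \rho_2,\ \frac{\rho_1+\rho_2+1}2\Big\}$$
if it is parallel and neither part is a single unit. Otherwise it has $\rho=\max\{\rho_1,\rho_2\}$.

Binary terms cover the trees above in which each unit has at most two direct predecessors, as well as nested diamonds.

**Theorem 3 (Trade-off Theorem).** Let $\mathcal E$ be an evaluation graph.

(a) If $\mathcal E$ is series-parallel and $s\ge\sqrt{\mathrm{opt}}$, then Blocks takes $O(\mathrm{opt})$ steps.

(b) If $\mathcal E$ is binary, then Blocks takes $O\big(\mathrm{opt}\cdot\max\{1,\mathrm{opt}/s^2\}^{\rho(\mathcal E)}\big)$ steps.

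(c) If $\mathcal E$ contains a binary order $F$ as an induced suborder, then it requires $\Omega\big(C\,(C/S^2)^{\rho(F)}\big)$ steps for $\log C\le S\le\sqrt C$.

The hard instances have strings of $O(\log C)$ bits, so (b) and (c) match up to a polylogarithmic factor.

**Example 4 (ctd.).** On $T_i$, the optimal cost with $S\le\sqrt C$ bits is $C\,(\sqrt C/S)^i$ up to logarithmic factors. The overhead can be an arbitrarily high power of $C$, but it always vanishes at $S\approx\sqrt C$.

### 6.2 Other Graphs and Other Reasoning Tasks

If branches share ancestors in a way that is not series-parallel, a square-root buffer may be insufficient.

**Theorem 4.** For every $0<\varepsilon<1$, some evaluation graph of width 3 requires $\Omega(C^{1+\varepsilon/4})$ steps for $\log C\le S\le C^{1-\varepsilon}$.

Finally, the overhead can arise even when a single bit is to be computed.

**Proposition 3.** Suppose in Theorem 2(c) or 3(c) that some unit of $\mathcal E$ lies above all units of $F$. Then the same lower bound holds for deciding, with success probability at least $2/3$, whether a model exists.

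## 7 Related Work and Discussion

### 7.1 Related Work

**Modular evaluation.** Evaluation graphs, answer set graphs and model streaming are taken from Eiter et al. (2016). Redl (2018) studies reasons for the inconsistency of units and their use across program splits, which requires more than black-box access. We know of no earlier bounds on the re-evaluation that streaming causes.

**Search and joins.** The ingredients of our algorithms are classical: forward checking (Haralick and Elliott 1980), trial runs with growing budgets (Levin 1973), and block nested loops (Kim 1980). Our contribution is to determine when they are optimal. Instance optimality is due to Fagin et al. (2003). Ngo et al. (2014) measure joins against certificates, and the algorithm in Proposition 1 follows their idea of probing a point that is not yet covered. Their dichotomy concerns running time, while ours concerns the need for memory. Srivastava et al. (2006) optimize pipelines of services under precedence constraints.

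The closest work on memory is by Deeds et al. (2025), who compare space and time exponents of classes of query plans over stored relations. Their results are upper bounds and separations between plan classes. In our setting, intermediate results can be regenerated only through calls, and this permits matching lower bounds against all algorithms.

**Time-space lower bounds.** Cutting a computation into short windows is the method of Borodin and Cook (1982). Edmonds et al. (1999) use recursive progress arguments for graph automata. Dinur (2020) and Hao et al. (2026) obtain bounds for short outputs by passing many intermediate results to a further oracle, and Proposition 3 uses this idea. Hao et al. treat two levels and suggest deeper nesting. Our Lemma 4 can be iterated along any tree, and yields tight exponents. The probabilistic core of Theorem 4 is the known argument for finding many collisions (Chakrabarti and Chen 2017; Dinur 2020). What we add there is its encoding by a small answer set graph.

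**Tree parameters.** The number $\rho$ is a fractional relative of the register number of Ershov (1958). The same recurrence underlies the randomized Littlestone dimension of Filmus et al. (2023).

### 7.2 Scope of the Results

We count solver calls and ignore their duration. The constant factors for Race and Blocks may be exponential in $n$, unlike that for Forward. An algorithm that inspects rules, or caches results on projected inputs, is outside our model and may take fewer than $\mathrm{opt}$ steps.

## 8 Conclusion

For black-box units, model streaming is free up to a constant factor exactly on interval orders. On series-parallel orders its price is given by the exponent $\sigma$, and a square-root buffer removes it. On binary orders, the entire trade-off is governed by the number $\rho$. Both numbers are computed from the graph alone, so they are available to heuristics that construct evaluation graphs.

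### 8.1 Outlook

For graphs that are neither interval orders nor series-parallel, Theorem 2 only places the exponent between the width and the largest exponent of an induced series-parallel order. The exact value is open, as is the full trade-off for non-binary series-parallel orders. It would also be interesting to extend the dichotomy to a benchmark that permits caching on projected inputs.

## Appendix A Proofs

### A.1 Certificates

**Proof of Proposition 1.** Consider a run of a correct algorithm. Let $\Gamma$ contain the tasks $(u,y)$ for which all positions $1,\dots,|A_u(y)|+1$ are called. The run takes at least $N+\|\Gamma\|$ steps, so it suffices to show that $\Gamma$ is a certificate.

Assume that a partial model $x$ with $\operatorname{dom}x\ne U$ has no ready task in $\Gamma$. Choose a string $z$ that occurs neither in the run, nor in $x$, nor in the lists of the ready tasks of $x$. For each ready $u$, put $z$ at an uncalled position $j\le|A_u(x)|+1$ of $A_u(x)$, by replacing or appending an entry. Moreover, set $A_u(y)=(z)$ whenever $y$ takes the value $z$.

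The run is unchanged. Each unit outside $\operatorname{dom}x$ is ready or lies above a unit outside $\operatorname{dom}x$. Hence extending $x$ by $z$ on all these units gives a model of the new instance. It is not output, which is a contradiction.

For the upper bound, store all answers. Call a task *closed* once its list has been read up to $\bot$. Call a partial model $x$ *known* if $(u,x|_{D(u)})$ is closed for all $u\in\operatorname{dom}x$. While some known $x$ with $\operatorname{dom}x\neq U$ has no closed ready task, read one more position of each of its ready tasks.

Ready units are pairwise incomparable, so such a round makes at most $w$ calls. One of them reads a new position of a task in an optimal certificate $\Gamma$. Thus there are at most $\|\Gamma\|$ rounds. Afterwards every model is known, since a known proper restriction of it has a closed ready task and can be enlarged. Output the known models. ∎

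**Lemma 1.** Consider an instance over a composition of $F_1$ and $F_2$.

(a) For $F_1;F_2$, let $\mathrm{opt}_1$ refer to the instance on $F_1$. For each of its models $x$, let $\mathrm{opt}_x$ refer to the instance on $F_2$ obtained by fixing $x$. Then $\mathrm{opt}_1\le\mathrm{opt}$ and $\sum_x\mathrm{opt}_x\le\mathrm{opt}$.

(b) For $F_1\parallel F_2$, let $N_i$ and $\mathrm{opt}_i$ refer to $F_i$. If $N>0$, then $\mathrm{opt}_i\le\mathrm{opt}$ for both $i$. If $N=0$, then some $i$ has $N_i=0$ and $\mathrm{opt}_i\le\mathrm{opt}$.

*Proof.* Let $\Gamma$ be an optimal certificate.

(a) $\Gamma$ is the disjoint union of a certificate for $F_1$ and certificates $\Gamma_x$ for the instances on $F_2$. As $N=\sum_xN_x$, the second inequality follows. Each $\Gamma_x$ is nonempty, so $N_1\le\sum_x\|\Gamma_x\|$. This gives the first.

(b) Split $\Gamma$ into $\Gamma_1$ and $\Gamma_2$. Call a partial model of $F_i$ *open* if it has no ready task in $\Gamma_i$. All models of $F_i$ are open, and $\Gamma_i$ is a certificate iff nothing else is open. The union of open partial models of $F_1$ and $F_2$ has no ready task in $\Gamma$, so it is a model.

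If $N>0$, both parts have open partial models. Hence both $\Gamma_i$ are certificates, and also $N_i\le N$. If $N=0$, some part has no open partial model. For this part, $N_i=0$ and $\Gamma_i$ is a certificate. ∎

### A.2 Upper Bounds

All three algorithms discard only partial models that cannot be extended to a model, and they output each model once. It remains to count steps. The polynomial step bounds below also bound the counters.

**Proof of Theorem 1(a).** Let $\Gamma$ be an optimal certificate. We claim that for each $i<m$, Forward visits at most $|\Gamma|$ partial models with domain $D_i$. This is clear for $i=0$.

Let $0<i<m$, and let $x$ be visited. The set $J=\{u\mid D(u)\subseteq D_{i-1}\}$ is an ideal with $D_i\subseteq J\ne U$. The lists of all units in $J\setminus D_i$ were found nonempty during the visit of $x|_{D_{i-1}}$. Hence $x$ extends to a partial model $x'$ on $J$.

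Now $\Gamma$ contains a ready task $(u,x'|_{D(u)})$. Since $u\notin J$ and the sets $D(u)$ form a chain, we have $D(u)\supseteq D_i$. So this task determines $x$, and the claim follows.

There are thus at most $n|\Gamma|+N\le n\cdot\mathrm{opt}$ visits. Each spends at most $n$ steps in lines 1 and 2. The loops in line 3 range over at most $n$ nonempty lists, so they make at most $2n$ calls per generated visit. The total is at most $3n^2\cdot\mathrm{opt}$. ∎

**Proof of Theorem 2(a).** Define the cost of the best backtracking strategy by $\beta(x)=1$ for models, and otherwise by
$$\beta(x)=\min_{u\text{ ready}}\Big(|A_u(x)|+1+\sum_{a\in A_u(x)}\beta(x\cup\{u\mapsto a\})\Big).$$
Write $\beta$ for the value at the empty partial model.

Suppose that the fastest Branch$(x,u)$ takes $t$ steps. Then the last budget in Race$(x)$ is less than $2t$. The trials take at most $4wt$ steps, and the repetition at most $2t$. By induction on $|U\setminus\operatorname{dom}x|$, Race takes at most $(6w)^n\beta$ steps.

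Consider the strategy that always branches on a task from an optimal certificate $\Gamma$. A partial model in its search tree is determined by the tasks and list entries at the maximal units of its domain. These are at most $w$ among at most $\|\Gamma\|$ pairs of a task and an entry. So the tree has at most $(\mathrm{opt}+1)^w$ nodes. Each node accounts for at most two steps, whence $\beta=O(\mathrm{opt}^w)$. ∎

**Proof of Theorem 2(b).** We show by induction that each term $F$ has a constant $c$ such that, for all instances over $F$, all $C\ge\mathrm{opt}$ and all $d\ge0$,
$$\beta\le c\,C^d\big(N+C^{g_F(d)}\big).\tag{1}$$
For $d=\sigma(F)-1$, this gives $\beta\le2c\,C^{\sigma(F)}$, as required.

A single unit has $\beta=2N+1$. For a composition, let $c$ be a constant that works for both parts, and write $g=g_F(d)$ and $g_i=g_{F_i}(d)$.

*Series composition.* We may first solve $F_1$ and then the instances on $F_2$. By Lemma 1(a) and the induction hypothesis,
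$$\beta\le 2c\,C^{\sigma(F_1)}+c\sum_x\mathrm{opt}_x^{\,d}\big(N_x+\mathrm{opt}_x^{\,g_2}\big)\le2c\,C^{\sigma(F_1)}+c\,C^dN+c\,C^{\max\{1,d+g_2\}}.$$
Since $d+g\ge\sigma(F_1)\ge1$ and $g\ge g_2$, inequality (1) holds with constant $3c$.

*Parallel composition.* We have $\beta\le\beta_1+N_1\beta_2$, and likewise with the parts exchanged. If $N=0$, begin with the part given by Lemma 1(b), and (1) follows.

If $N>0$, name the parts so that $\beta_1/N_1\ge\beta_2/N_2$. By induction, $\beta_1\le cC^d(N+C^g)$. If $\beta_2/N_2\le2cC^d$, then $N_1\beta_2\le2cC^dN$. Otherwise both parts satisfy
$$2cC^dN_i<\beta_i\le cC^d(N_i+C^{g_i}).$$
Then $N_i<C^{g_i}$ for both $i$, and so $N_1\beta_2\le2cC^{d+g_1+g_2}$. Again (1) holds with constant $3c$. ∎

**Proof of Theorem 3(a) and (b).** We use induction on the term. Models handed over by a part are counted as steps of that part. A single unit takes $2N+1$ steps. A series composition takes at most $t_1+\sum_xt_x$ steps, and both claims follow from Lemma 1(a).

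Consider a parallel composition. If $N=0$, it takes at most $8t_i$ steps, where $i$ is the part given by Lemma 1(b). If $N>0$, the induction hypothesis applies to both parts with $\mathrm{opt}_i\le\mathrm{opt}$. The number of steps is then at most
$$8\max\{t_1,t_2\}+t_1+\lceil N_1/s\rceil t_2+N\ \le\ 9(t_1+t_2)+N+\frac{\min\{N_1t_2,N_2t_1\}}s .$$
The last term is at most $\sqrt{Nt_1t_2}/s$. For $s\ge\sqrt{\mathrm{opt}}$, this is at most $\sqrt{t_1t_2}$, which proves (a).

For (b), let $R=\max\{1,\mathrm{opt}/s^2\}$. Then $\sqrt N/s\le\sqrt R$, so the last term is $O(\mathrm{opt}\cdot R^{(\rho_1+\rho_2+1)/2})$. If part $i$ is a single unit, then $t_i\le3N_i$, and the last term is at most $3N$. ∎

### A.3 Lower Bounds

We first extract from a term the substructure that determines its exponent.

**Lemma 2.** Let $F$ be a series-parallel term with $d=\sigma(F)-1>0$. Then $F$ has an induced suborder $(B_1;u_1)\parallel\dots\parallel(B_k;u_k)$, with proper subterms $B_j$ and single units $u_j$, such that $\sigma(B_j)>d$ for all $j$ and $\sum_j(\sigma(B_j)-d)=1$.

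*Proof.* By continuity, $g_F(d)=1$. For this fixed $d$, we show that every term $G$ has such a family, possibly empty, with sum $g_G(d)$. For a single unit take the empty family. For a parallel composition unite the two families. For $G_1;G_2$ take the family of $G_2$ if $g_G(d)=g_{G_2}(d)$. Otherwise take $B_1=G_1$ and any unit $u_1$ of $G_2$. ∎

**Proof of Proposition 2.** We may assume $\sigma(F)>1$. Lemma 2 gives $\sigma(F)=1-\frac1k+\frac1k\sum_j\sigma(B_j)$, and $\sum_jw(B_j)\le w(F)$. By induction and concavity of the logarithm,
$$\sigma(F)\le 2-\tfrac1k+\tfrac12\log\big(w(F)/k\big).$$
Finally, $1-\frac1k\le\frac12\log k$ for every integer $k\ge1$. ∎

**The hard instances.** A *filter forest* is a set of *active* units on which $\prec$ is the proper-descendant relation of a rooted forest, together with real *sizes* $K_v\in[\log C,C]$. Leaves have size $C$. The sizes of the children of each inner node have product $C$, and so do the sizes of the roots.

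Let $\ell$ be a sufficiently large constant multiple of $\lceil\log C\rceil$. We define a random instance over $\ell$-bit strings. Lists are empty on inputs that contain any other string.

- A unit that is not active always has the list $(0^\ell)$.
- A leaf always lists the numerals $1,\dots,C$. These are its *valid names*.
- An inner node $v$ with children $c_1,\dots,c_k$ has a random function $f_v$ on all $k$-tuples of $\ell$-bit strings. Each value is, independently, a uniform $\ell$-bit string with probability $p_v=K_v/C$, and $\bot$ otherwise. The list $A_v(y)$ consists of $f_v(y(c_1),\dots,y(c_k))$, or is empty if this is $\bot$.

Let $X_v$ be the set of tuples of valid names of the children of $v$. The *valid names* of $v$ are the values other than $\bot$ that $f_v$ takes on $X_v$. Let $X_*$ be the set of tuples of valid names of the roots.

The instance is *regular* if $X_*$ and all $X_v$ have between $C/2$ and $2C$ elements, and no $f_v$ takes a value other than $\bot$ twice on $X_v$. In a regular instance, a valid name determines the values at all descendants. Hence the tasks at an inner node $v$ correspond bijectively to $X_v$, and the models to $X_*$. A leaf has exactly one task.

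**Lemma 3.** The instance is regular with probability $1-o(1)$. Regular instances have $\mathrm{opt}=O(C)$.

*Proof.* Proceed from the leaves upwards. Given $|X_v|=(1\pm o(1))C$, the number of tuples in $X_v$ with a value other than $\bot$ is binomial with mean $(1\pm o(1))K_v$. As $K_v\ge\log C$, Chebyshev's inequality shows that it is $(1\pm o(1))K_v$ with probability $1-o(1)$. A repeated value has probability $O(C^2/2^\ell)=o(1)$. The conditions on products of sizes now give the first claim.

Let $\Gamma$ contain the task $(z,y|_{D(z)})$ in two cases: $y$ is a model and $z$ is any unit; or $(v,y)$ is a task at an active unit and $z\preceq v$. These are $O(C)$ tasks. Each has weight at most 2, except for the single task at each leaf. So $\|\Gamma\|=O(C)$.

Let $x$ be a partial model with $\operatorname{dom}x\neq U$. If $\operatorname{dom}x$ contains all active units, then $x$ extends to a model, and all its ready tasks are in $\Gamma$. Otherwise let $v$ be a minimal active unit outside $\operatorname{dom}x$. Restrict $x$ to $D(v)$ and fill in $0^\ell$ at the missing units, none of which is active. This gives a task $(v,y)$. A minimal unit $z\preceq v$ outside $\operatorname{dom}x$ is ready for $x$, and its task is in $\Gamma$. Hence $\Gamma$ is a certificate. ∎

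We analyze the unconditioned distribution. Conditioning on regularity then gives a distribution as in Definition 2, and changes probabilities by $o(1)$.

**Windows.** Fix a machine with $S\ge\log C$ bits. A *window of length $q$* consists of the first $\lceil q\rceil$ steps taken from some state, or fewer if the machine halts. The state need not be reachable. A step *mentions* the string $a$ at $v$ if the input of its call, or its output, maps $v$ to $a$.

An active unit $v$ is *$(q,L)$-slow* in an instance if every window of length $q$ mentions at $v$ at most $L$ distinct valid names of $v$. Leaves are trivially $(1,1)$-slow.

We use the following Chernoff bound (Mitzenmacher and Upfal 2005, Theorem 4.4): if $Y$ is binomial and $t\ge6\,\mathbb E Y$, then $\Pr[Y\ge t]\le2^{-t}$.

**Lemma 4.** Let $v$ be an inner node with children $c_1,\dots,c_k$. Fix $q,r,L_1,\dots,L_k\ge1$ with $2^\ell\ge8Crq$, and put $L=\prod_iL_i$. With probability at least $1-2^{1-S}$, the following holds: if $|X_v|\le2C$ and each $c_i$ is $(q,L_i)$-slow, then $v$ is $(rq,\ 12rp_vL+4S)$-slow.

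*Proof.* Fix all functions other than $f_v$. This determines $X_v$, and we may assume $|X_v|\le2C$. Fix also $f_v$ outside $X_v$. The remaining values are independent, and each call depends on at most one of them.

Fix a state, and consider the first $Q=\lceil r\rceil\lceil q\rceil\le4rq$ steps from it. Expose the value of a tuple in $X_v$ when $v$ is first called on it. We define two random variables without assuming that the children are slow.

Let $Y$ be the number of values other than $\bot$ among the first $\lfloor\lceil r\rceil L\rfloor$ exposed values. It is dominated by a binomial variable with mean at most $2rp_vL$. Hence
$$\Pr[Y\ge12rp_vL+2S]\le2^{-2S}.$$

Let $Z$ be the number of tuples in $X_v$ that remain unexposed, but whose value is mentioned at $v$ during these steps. Condition on the exposed values. This fixes the at most $Q$ mentioned strings and leaves the unexposed values independent. So $Z$ is dominated by a binomial variable with mean at most $2CQ/2^\ell\le1$. Hence
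$$\Pr[Z\ge2S]\le2^{-2S}.$$

By a union bound, with probability at least $1-2^{1-S}$ neither event occurs for any state. Suppose that this holds and that the children are slow. From any state, the $Q$ steps split into at most $\lceil r\rceil$ windows of length $q$. Each calls $v$ on at most $L$ tuples of $X_v$. Therefore $Y$ takes all exposed values into account, and at most $Y+Z$ valid names are mentioned at $v$. As $Q\ge\lceil rq\rceil$, the lemma follows. ∎

We apply Lemma 4 once per inner node, always with $rq\le C^{O(1)}$. So $\ell=O(\log C)$ suffices, and all applications succeed with probability $1-o(1)$.

Suppose that the instance is regular and that its roots are $(q,L_j)$-slow. Then a window of length $q$ outputs at most $L=\prod_jL_j$ distinct models. A run that outputs all models therefore takes at least
$$\max\Big\{\frac C2,\ \ q\Big(\frac C{2L}-1\Big)\Big\}\tag{2}$$
steps.

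**Proof of Theorem 2(c).** We construct by induction a filter forest in $F$ whose roots are, with probability $1-o(1)$, $(C^{\sigma(F)-1},L_j)$-slow with $\prod_jL_j=O(S^{w(F)})$. As $S^{w(F)}\le S^w\le\sqrt C$, the claim then follows from (2).

If $\sigma(F)=1$, take a single leaf. Otherwise let $d=\sigma(F)-1$ and apply Lemma 2. Construct a forest in each $B_j$, and make its roots the children of $u_j$. Put $K_{u_j}=C^{\sigma(B_j)-d}$. The exponents are positive and sum to 1, so for large $C$ this is a filter forest.

Apply Lemma 4 to $u_j$ with $q=C^{\sigma(B_j)-1}$ and $r=1/p_{u_j}$. Then $rq=C^d$, so $u_j$ is $(C^d,O(S^{w(B_j)}))$-slow. Since $\sum_jw(B_j)\le w(F)$, the induction is complete. ∎

**Proof of Theorem 3(c).** Let $R=C/S^2\geq 1$. Put $\lambda(F)=1$ if $\rho(F)=0$, and $\lambda(F)=S^2$ otherwise. We construct a filter forest in $F$ whose roots are, with probability $1-o(1)$, $(\lambda(F)R^{\rho(F)},L_j)$-slow with $\prod_jL_j=O(\lambda(F))$.

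If $\rho(F)=0$, take a single leaf. Otherwise consider a minimal subterm with value $\rho=\rho(F)$. It has the form $(B_1;u_1)\parallel(B_2;u_2)$, and with $\rho_j=\rho(B_j)$ we have
$$\rho=(\rho_1+\rho_2+1)/2\ge\max\{\rho_1,\rho_2\}.$$
The numbers $e_j=1+\rho_j-\rho$ thus lie in $[0,1]$ and sum to 1. Put $K_{u_j}=SR^{e_j}$. Then $K_{u_1}K_{u_2}=C$ and $S\le K_{u_j}\le C/S$.

Construct a forest in each $B_j$, and make its roots the children of $u_j$. Apply Lemma 4 to $u_j$ with
$$q=\lambda(B_j)R^{\rho_j},\qquad r=\frac{S}{p_{u_j}\lambda(B_j)}\ \ge\ \frac{S^2}{\lambda(B_j)}\ \ge\ 1 .$$
Here $rq=CR^{\rho_j-e_j}=S^2R^\rho$ and $rp_{u_j}L=O(S)$. So both $u_j$ are $(S^2R^\rho,O(S))$-slow, which completes the induction.

If $R$ exceeds a suitable constant, the second term of (2) is $\Omega(CR^{\rho(F)})$. Otherwise the first term is. ∎

**Proof of Theorem 1(b).** The order $\mathbf{2{+}2}$ is binary with $\rho=1/2$. Apply Theorem 3(c). ∎

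**Proof of Theorem 4.** Choose an integer $m\ge6/\varepsilon$. The graph consists of three chains
$$k_1\prec\dots\prec k_m,\qquad a_0\prec\dots\prec a_m,\qquad a'_0\prec\dots\prec a'_m,$$
with the additional dependencies $k_i\prec a_i$ and $k_i\prec a_i'$ for $1\le i\le m$. It has width 3.

Let $H=\lfloor C^{1/(m+1)}\rfloor$ and $K=H^m$. Choose independent uniform bijections $\pi,\pi'$ from $\{1,\dots,K\}$ to $\{1,\dots,H\}^m$. Each $k_i$ lists $1,\dots,H$, while $a_0$ and $a'_0$ list $1,\dots,K$. For $i\ge1$, the unit $a_i$ has one fixed output if the $i$-th component of $\pi(y(a_0))$ equals $y(k_i)$, and no output otherwise. The units $a_i'$ do the same with $\pi'$ and $a_0'$. Malformed inputs have empty lists.

Each $a_i$ and $a'_i$ with $i\ge1$ has $KH$ tasks, and $k_i$ has $H^{i-1}$ tasks. The models correspond to the $K$ pairs $(\alpha,\alpha')$ with $\pi(\alpha)=\pi'(\alpha')$. Hence $\mathrm{opt}=O(KH)=O(C)$.

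Let $q=\lfloor\sqrt{SK}\rfloor$. As $S=o(K)$, we have $q\le K/2$ for large $C$. In the window of length $q$ from a fixed state, expose $\pi(\alpha)$ whenever $\alpha$ is mentioned at $a_0$, and likewise for $\pi'$. The exposed values determine all answers.

At most $q$ values of each bijection are exposed. A new one equals an already exposed value of the other bijection with conditional probability at most $q/(K-q)\le2q/K$. Distinct models output in the window give distinct such coincidences. Their number is thus dominated by a binomial variable with mean $4q^2/K\le4S$.

By the Chernoff bound and a union bound over all states, with probability at least $1-2^{-23S}$ no window outputs more than $24S$ distinct models. Outputting all models then takes at least
$$q\Big(\frac K{24S}-1\Big)=\Omega\big(K^{3/2}/\sqrt S\big)=\Omega\Big(C^{1+\frac\varepsilon2-\frac3{2(m+1)}}\Big)=\Omega(C^{1+\varepsilon/4})$$
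steps. ∎

**Proof of Proposition 3.** Take the filter forest from the respective proof. Make a unit $z$ above $F$ active, with the roots as its children. With probability $1/2$, all lists of $z$ are empty. Otherwise $z$ has one output on one uniformly chosen tuple of $X_*$, and none elsewhere. In a regular instance, a model exists exactly in the second case. The certificate from Lemma 3 still shows $\mathrm{opt}=O(C)$.

In the first case, the answers of $z$ are constant, so Lemma 4 applies as before. With $q$ and $L$ as in (2), the first $t$ steps call $z$ on at most $\min\{t,(t/q+1)L\}$ tuples of $X_*$. If $t$ is a sufficiently small constant multiple of the claimed bound, this number is at most $C/8\le|X_*|/4$. So with probability at least $3/4-o(1)$, these steps are the same in both cases. The success probability is at most $5/8+o(1)$. ∎

### A.4 Hard Instances as Programs

Given one of the hard instances, let unit $u$ consist of the following ordinary rules:

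$$
\begin{aligned}
\mathit{val}_u(V,X)&\leftarrow \mathit{val}_{u'}(V,X).\\
\mathit{val}_u(u,a_1)\vee\dots\vee \mathit{val}_u(u,a_k)&\leftarrow \{\mathit{val}_u(v,y(v))\mid v\prec u\}.\\
\mathit{ok}_u&\leftarrow \mathit{val}_u(u,X).\\
&\leftarrow \mathit{not}\ \mathit{ok}_u.\\
&\leftarrow \mathit{val}_u(V,X),\ \mathit{val}_u(V,Y),\ X\ne Y.
\end{aligned}
$$

The first rule is present for each direct predecessor $u'$ of $u$. The second is present for each of the finitely many $y$ with a nonempty list $A_u(y)=(a_1,\dots,a_k)$.

Rules of $u$ depend only on rules of $u$ and of its direct predecessors, so $\mathcal E$ is an evaluation graph of this program. On the input that encodes $y$, the outputs of $u$ encode $y$ together with one entry of $A_u(y)$. Hence tasks, models and certificates correspond to those of the instance, and interpretations have $O(\log C)$ bits.

By the last constraint, the result of a solver call on any set of input facts depends on at most one list $A_u(y)$. In our instances, each list is either fixed in advance or has at most one entry. A solver call can therefore be simulated by one call in the sense of Section 2.2, whether it asks for an answer set by position or for the successor of a given one. All lower bounds thus hold for these programs when their units are accessed as black boxes.
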